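# Memory Bounds for Blind Synchronizing Strategies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy synchronizes a Markov decision process (MDP) strongly if the largest probability of a state tends to 1, and weakly if it does so along a subsequence. We determine, up to polynomial factors, the worst-case memory of blind synchronizing strategies in the $n$-state MDPs that admit one with finite memory. It is $2^n$ for strong synchronization. It is $3^n$ for weak synchronization, although the subset construction has fewer than $2^n$ cells.

We also study an analogue of Černý's problem: the length of a shortest word whose repetition synchronizes an MDP from every initial distribution, when such a word exists. The worst case is $2^n$, up to polynomial factors, for weak synchronization, and $\Theta(n^3)$ for strong synchronization. All lower bounds hold with two actions. The cubic one holds for strongly connected MDPs with a single probabilistic transition.

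## 1 Introduction

A *Markov decision process* (MDP) is a finite system in which a controller picks an action in each round and the next state is drawn at random. Once a strategy is fixed, the MDP generates a sequence $X_0,X_1,\dots$ of distributions over its states. Doyen, Massart and Shirmohammadi [4] call the strategy *strongly synchronizing* if the largest entry of $X_t$ tends to 1, and *weakly synchronizing* if it does so along a subsequence. A strategy is *blind* if it depends only on the round number.

The strategies built in [4] reach a cycle of a subset construction and follow it forever. That paper leaves memory bounds open. It also presents synchronizing objectives as an extension of reset words, but it does not extend Černý's conjecture, which says that an $n$-state deterministic automaton with a reset word has one of length at most $(n-1)^2$ [9]. We address both points for blind strategies. For the second, we call a finite word $v$ *resetting* if $vvv\cdots$ is synchronizing from every initial distribution.

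Memory bounds for strategies with perfect information were obtained in [7]. For pure blind strategies, strong synchronization is PSPACE-complete [5]. Weak synchronization is undecidable [6], contrary to the claim in [4], and finite memory does not always suffice for it. Our question is how much memory is needed when some finite amount does suffice.

The best lower bounds that we know of come from words that send a given subset of a deterministic automaton to one state. If $uv^\omega$ does this, then so does $uv^{n}$, so bounds on length give bounds on memory up to a factor $n$. The length can be $\Omega(2^n/\sqrt n)$ over large alphabets [1, 2], and $\Omega(1.4422^n)$ over two letters [1]. This approach cannot pass $2^n$, since a shortest such word never repeats a subset.

Repeated words are studied by Chevalier, Gusev, Hendrickx and Jungers [3]. They ask only that the powers of a product of stochastic matrices converge to a matrix of rank one. They show that the worst case of their problem is attained by deterministic automata, and they prove a linear lower bound and a cubic upper bound.

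We prove that the worst cases over $n$-state MDPs are as follows. Each entry ranges over the MDPs in which a finite-memory strategy, or a resetting word, of the required kind exists. The exponential entries are exact up to polynomial factors, and all four lower bounds hold with two actions.

| | least memory, given initial distribution | shortest resetting word |
|---|---|---|
| strong | $2^n$ | $\Theta(n^3)$ |
| weak | $3^n$ | $2^n$ |

The upper bounds are pumping arguments, and the contribution lies in the lower bounds. The base 3 arises because a state can hold no mass, a vanishing mass, or a persistent mass. The subset construction cannot tell the last two apart, but an MDP can force the controller to count with all three. The cubic bound needs only one probabilistic transition. With none, Černý's conjecture would give $(n-1)^2$.

## 2 Definitions

**Markov decision processes.** We write $\mathcal D(S)$ for the set of distributions over $S$, and $\mathsf{Supp}$ for the support. A distribution is *Dirac* if its support is a singleton. An MDP $M=\langle L,\mu_0,\Sigma,\delta\rangle$ has $n=|L|$ states, an initial distribution $\mu_0\in\mathcal D(L)$, a finite set $\Sigma$ of actions, and a function $\delta:L\times\Sigma\to\mathcal D(L)$. A *probabilistic transition* is a pair $(\ell,\sigma)$ such that $\delta(\ell,\sigma)$ is not Dirac. For $S\subseteq L$ and a word $x$, let $Post(S,x)$ be the set of states reached from $S$ with positive probability by reading $x$.

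**Blind strategies and memory.** As in [4], a blind strategy is a function $\alpha:\mathbb N\to\mathcal D(\Sigma)$. It defines matrices $P_t(\ell,\ell')=\sum_\sigma\alpha(t)(\sigma)\,\delta(\ell,\sigma)(\ell')$, and the outcome $X_0=\mu_0$, $X_{t+1}=X_tP_t$.

The strategy has *finite memory* if there are $t_0\ge0$ and $p\ge1$ with $\alpha(t+p)=\alpha(t)$ for all $t\ge t_0$. It then has *period* $p$ and *memory* $t_0+p$, which is the number of states of a deterministic transducer without input that generates it. A *pure* blind strategy is an infinite word. If it has finite memory, it is a *lasso* $uv^\omega$, with $t_0=|u|$ and $p=|v|$.

**Synchronizing objectives.** Let $\|X\|=\max_\ell X(\ell)$. A strategy is *strongly synchronizing* if $\liminf_t\|X_t\|=1$, and *weakly synchronizing* if $\limsup_t\|X_t\|=1$. A nonempty word $v$ is *strongly (weakly) resetting* if $v^\omega$ is strongly (weakly) synchronizing from every initial distribution. A statement that names neither mode holds for each of them.

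**Proposition 1.** *For every finite-memory blind strategy, there is a periodic sequence $(Y_t)_{t\ge t_0}$ of distributions with $Y_{t+1}=Y_tP_t$ and $X_t-Y_t\to0$. The strategy is weakly synchronizing if and only if some $Y_t$ is Dirac, and strongly synchronizing if and only if all are.*

**Proof.** Let $Q=P_{t_0}\cdots P_{t_0+p-1}$. By the standard theory of finite Markov chains, there is $D\ge1$ such that $Q^{iD}$ converges as $i\to\infty$. Take $Y_t=\lim_iX_{t+iDp}$. ∎

**Loops.** The following notion is a variant of the recurrent cyclic sets of [4].

**Definition 1 (Witness).** Let $q\in S\subseteq L$. A nonempty word $x$ is a *weak loop* at $(S,q)$ if $Post(S,x)\subseteq S$ and $Post(q,x)=\{q\}$. It is a *strong loop* if, in addition, $Post(q,x')$ is a singleton for every prefix $x'$ of $x$. The pair $(S,q)$ is a weak (strong) *$k$-witness* if every $\ell\in S$ has a weak (strong) loop $x_\ell$ of length at most $k$ with $q\in Post(\ell,x_\ell)$. It is *accessible* if $Post(\mathsf{Supp}(\mu_0),u)\subseteq S$ for some word $u$.

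**Proposition 2.**

*(a) If $(S,q)$ is a $k$-witness, then there is a word $v$ with $|v|\le nk$ such that $v^\omega$ is synchronizing from every distribution supported in $S$.*

*(b) If a finite-memory blind strategy with period $p$ is synchronizing, then there is an accessible $n^2p$-witness $(S,q)$. If $t_0=0$ and $\mu_0$ is uniform, we can take $S=L$.*

*(c) If some pure blind strategy is strongly synchronizing, then there is an accessible strong $k$-witness for some $k$.*

**Proof.** *(a)* Loops at $(S,q)$ are closed under concatenation. Start with the empty word $x$. For each $\ell\in S$ in turn, pick $\ell'\in Post(\ell,x)$ and append $x_{\ell'}$ to $x$. The result is a loop $v$ with $q\in Post(\ell,v)$ for all $\ell\in S$. Each copy of $v$ returns the mass of $q$ to $q$ and adds at least a fixed fraction of the remaining mass. Hence $X_{i|v|}(q)\to1$. If the loop is strong, the mass of $q$ also stays together while $v$ is read.

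*(b)* Let $Y_t$ be Dirac at $q$, and let $Q=P_t\cdots P_{t+p-1}$. Since $(Y_t)$ is periodic, $Q^D(q,q)=1$ for some $D\ge1$. Let $j\le n$ be the length of a shortest cycle through $q$ in the graph of $Q$. As $Q^j(q,q)>0$, every successor of $q$ under $Q^j$ is also a successor under $Q^{jD}$. Hence $Q^j(q,q)=1$, and $X_{t+ijp}(q)\to1$ as $i\to\infty$.

Let $S$ be the set of states reachable from $\mathsf{Supp}(X_t)$ in the graph of $Q^j$. Every $\ell\in S$ has positive mass at some time $t+ijp$, so $q$ is reachable from $\ell$ in this graph. Since $q$ has a self-loop, it is reachable in exactly $n$ steps. So there is a word $x_\ell$ of length $njp$, played with positive probability from time $t$, with $q\in Post(\ell,x_\ell)$. This word is a weak loop at $(S,q)$. If all limit distributions are Dirac, it is a strong loop. Any word played with positive probability in the first $t$ steps shows that $(S,q)$ is accessible.

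Suppose now that $t_0=0$ and $\mu_0$ is uniform. Start in any state at time $t$, and let $s\ge t$ be a multiple of $jp$. At time $s$ the strategy restarts, and the distribution is at most $n\mu_0$ entrywise. So the probability of being outside $q$ at time $s+t+ijp$ is at most $n(1-X_{t+ijp}(q))$, which tends to 0. Thus every state reaches $q$ in the graph of $Q^j$, and the argument above applies with $S=L$.

*(c)* We argue as in [4]. Let $w$ be the strategy, let $q_t$ maximize $X_t$, and let $\nu$ be the least positive transition probability. For all large $t$ we have $X_t(q_t)>1/(1+\nu)$, which forces $Post(q_t,w_t)=\{q_{t+1}\}$. Some pair $(S,q)$ equals $(\mathsf{Supp}(X_t),q_t)$ at infinitely many times. Fix a large such time $t$, and then a later one $t'$ with $1-X_{t'}(q)<\min_{\ell\in S}X_t(\ell)$. The factor of $w$ between $t$ and $t'$ is a strong loop that leads every $\ell\in S$ to $q$ with positive probability. ∎

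By (a) and (b), a randomized synchronizing strategy with period $p$ yields a synchronizing lasso with period at most $n^3p$. It therefore suffices to prove exponential lower bounds for lassos.

**Two actions.** We use the usual encoding of actions by a counter, but we copy only the states that need it. Let $\Sigma=\{\sigma_0,\dots,\sigma_{k-1}\}$. A state $\ell$ is *passive* if $\delta(\ell,\sigma)$ does not depend on $\sigma$, and *active* otherwise. The MDP $\mathsf{bin}(M)$ keeps the passive states and replaces each active $\ell$ by states $(\ell,i)$ for $i\in\mathbb Z_k$. We identify $\ell$ with $(\ell,0)$. There are two actions:

- $\mathsf{inc}$ fixes the passive states and sends $(\ell,i)$ to $(\ell,i+1)$.
- $\mathsf{go}$ sends $(\ell,i)$ to the distribution $\delta(\ell,\sigma_i)$, and a passive $\ell$ to $\delta(\ell,\sigma_0)$.

**Proposition 3.** *If $M$ has a synchronizing lasso, or a resetting word, then so does $\mathsf{bin}(M)$. Conversely, suppose that no finite word leads from $\mu_0$ to a Dirac distribution in $M$. If $\mathsf{bin}(M)$ has a synchronizing lasso from $\mu_0$ with period $p$, then $M$ has one with period at most $p$.*

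**Proof.** On distributions over $L$, the word $\mathsf{inc}^i\mathsf{go}$ acts as $\sigma_{i\bmod k}$. The action $\mathsf{inc}$ preserves the norm, and $\mathsf{go}$ turns any distribution into one over $L$. This gives the first claim.

For the converse, the repeated part of the lasso contains $\mathsf{go}$, since otherwise the norm is eventually constant and below 1. Cut the lasso after each $\mathsf{go}$ and decode the pieces. ∎

## 3 Exponential Bounds for Blind Strategies

Proposition 1 sorts the states into three kinds at each late round: those with no mass, those with vanishing mass, and those in the support of $Y_t$. The next example uses one state as a ternary digit.

**Example.** Take states $h,\lambda,f,r$ and two absorbing states $\bot,\bot'$. Let $\mu_0$ be uniform on $\{h,\lambda,f\}$. Each transition is uniform on the successors listed below.

| | $h$ | $\lambda$ | $f$ | $r$ |
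|---|---|---|---|---|
| $\mathsf{start}$ | $h,r$ | $h,\lambda$ | $h,f$ | $h,\bot,\bot'$ |
| $\mathsf{dec}_2$ | $h$ | $h,\lambda,r$ | $f$ | $h$ |
| $\mathsf{dec}_1$ | $h$ | $h,\lambda$ | $f$ | $h,\lambda$ |

The word $(\mathsf{start}\,\mathsf{dec}_2\,\mathsf{dec}_1)^\omega$ is weakly synchronizing. In each period, $r$ holds a persistent mass, then a vanishing mass, then none. The action $\mathsf{dec}_2$ does not change the support. Yet it cannot be dropped, because $\mathsf{dec}_1$ would then feed persistent mass into $\lambda$ in every period.

**Theorem 1.** *Let $M$ be an MDP with $n$ states.*

1. *If some finite-memory blind strategy is weakly synchronizing, then so is a lasso with memory at most $(n^2+1)3^n$.*
2. *If some finite-memory or pure blind strategy is strongly synchronizing, then so is a lasso with memory at most $(n^3+1)2^n$.*
3. *If $M$ has a weakly resetting word, it has one of length at most $n^22^n$.*
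4. *If $M$ has a strongly resetting word, it has one of length at most $n^3$.*

**Proof.** Proposition 2 gives an accessible witness $(S,q)$, with $S=L$ in items 3 and 4. Consider the graph of triples $(g,s,\ell)$ with $g\subseteq s\subseteq L$ and $\ell\in L$. It has a $\sigma$-edge from $(g,s,\ell)$ to $(Post(g,\sigma),Post(s,\sigma),\ell')$ for each $\ell'\in Post(\ell,\sigma)$.

The possible loops $x_\ell$ are the labels of the nonempty walks from $(\{q\},S,\ell)$ to a triple $(\{q\},s,q)$ with $s\subseteq S$. For strong loops we keep only the triples with $|g|=1$. If $S=L$, we can omit the component $s$.

In the four cases the graph has at most $n3^n$, $n^22^n$, $n2^n$ and $n^2$ vertices. These numbers bound the lengths of shortest nonempty walks, and Proposition 2(a) multiplies them by $n$. In items 1 and 2 we add a shortest word that shows accessibility, whose length is below $2^n$. ∎

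For the lower bounds we use countdowns in which a wrong move is either fatal or sets the counter back. A binary countdown of this kind, on subsets, appears in [1, Theorem 3.1].

**Definition 2 (Register machine).** A *machine of base $\beta$* has finitely many registers and finitely many actions, one of which is called $\mathsf{start}$. For each register, an action either *moves* its value to a register or *tests* it against a bound in $\{0,\dots,\beta-1\}$. The action also *writes* a value in $\{0,\dots,\beta-1\}$ to each register. This value is 0 unless stated otherwise.

A configuration assigns a natural number to each register. An action is *enabled* if no tested register exceeds its bound. In the next configuration, each register holds the maximum of the value written to it and the values moved to it. A *run* uses only enabled actions. The machine is *$T$-slow* if:

- (A) some run from the zero configuration contains $\mathsf{start}$ and returns to that configuration;
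- (B) in every run, from any configuration, two occurrences of $\mathsf{start}$ are at least $T$ steps apart.

Fix an *offset* $o$ with $(\beta,o)\in\{(3,0),(2,0),(2,1)\}$. We turn a machine into an MDP whose states are the registers and $h,\lambda,f$. If $o=0$, we add two absorbing states $\bot,\bot'$. (Twin states are used in [6, 7] in the same way, to rule out synchronization.) The distribution $\mu_0$ is uniform on $\{h,\lambda,f\}$. Under an action $\sigma$, each state moves uniformly to the following successors:

- $h$ goes to $h$ and to the registers to which $\sigma$ writes $2-o$.
- $\lambda$ goes to $h$, to $\lambda$, and to the registers to which $\sigma$ writes $1-o$.
- $f$ goes to $f$, and also to $h$ if $\sigma=\mathsf{start}$.
- A moved register goes to $h$ and to its target.
- A register tested against $b$ goes to $\{h,\bot,\bot'\}$, $\{h,\lambda\}$ or $\{h\}$, according to whether $b+o$ is 0, 1 or 2.

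The states $h,\lambda,f$ always keep positive mass, so no finite word leads from $\mu_0$ to a Dirac distribution.

**Proposition 4.** *Suppose that the machine is $T$-slow. Then $v^\omega$ is weakly synchronizing for some word $v$. If $(\beta,o)=(2,0)$, it is strongly synchronizing. If $(\beta,o)=(2,1)$, the word $v$ is weakly resetting. In all three cases, every weakly synchronizing lasso has period at least $T$.*

**Proof.** Given sets $g\subseteq s$ of states, assign *level* 2 to $g$, level 1 to $s\setminus g$, and level 0 to the other states. Applying $Post(\cdot,\sigma)$ to both sets has the following effect:

$$\text{the new level of a state is the largest old level of a }\sigma\text{-predecessor, or }0\text{ if there is none.}\tag{1}$$

Say that the levels *represent* a configuration $\kappa$ if $h$ has level 2, $\lambda$ has level 1, the states $\bot,\bot'$ (if present) have level 0, and each register $r$ has level $\kappa(r)+o$. In that case (1) gives two facts.

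- If $\sigma$ is enabled in $\kappa$, the new levels represent the next configuration.
- If $\sigma$ is not enabled, then $\lambda$ gets level 2 or $\bot$ gets a positive level.

*Existence.* Let $g=\{h\}$. Let $S=\{h,\lambda,f\}$ if $o=0$, and $S=L$ if $o=1$. The levels of $(g,S)$ represent the zero configuration. Let $v$ label the run in (A). Then $Post(S,v)=S$ and $Post(h,v)=\{h\}$. Since $v$ contains $\mathsf{start}$, we have $h\in Post(\ell,v)$ for all $\ell\in S$. As in Proposition 2(a), $v^\omega$ is weakly synchronizing from every distribution supported in $S$. If $(\beta,o)=(2,0)$, then $h$ is absorbing and the synchronization is strong.

*Lower bound.* Let $uv^\omega$ be weakly synchronizing. The absorbing states $\bot,\bot'$ always have equal masses, so these masses must stay zero. The word $v$ contains $\mathsf{start}$, since otherwise $f$ eventually keeps a constant mass strictly between 0 and 1.

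For large $t$ we have $\mathsf{Supp}(Y_t)\subseteq\mathsf{Supp}(X_t)$, and we use the levels of this pair. Under $\mathsf{start}$, every state other than $\bot,\bot'$ has $h$ as a successor. Since $h$ has a self-loop under every action, it has level 2 at all large times.

The state $\lambda$ also has a self-loop under every action. If it had level 2 once, then both $h$ and $\lambda$ would lie in $\mathsf{Supp}(Y_t)$ for all large $t$, contradicting Proposition 1. So $\lambda$ has level 1. If $o=1$, every register is a successor of $h$ or $\lambda$, and thus has level at least 1.

Hence the levels represent a configuration at all large times. By the two facts above, a suffix of $uv^\omega$ is a run. It contains two occurrences of $\mathsf{start}$ at distance $|v|$, so (B) gives $|v|\ge T$. ∎

**Theorem 2.** *For every $n\ge6$ there are MDPs with $n$ states and at most $2n$ actions in which, respectively:*

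1. *weakly synchronizing lassos exist, and all have period at least $3^{n-5}$;*
2. *strongly synchronizing lassos exist, and all have period at least $2^{n-5}$;*
3. *weakly resetting words exist, and all have length at least $2^{n-3}$.*

*For all large $n$, the same holds with two actions and at most $n$ states, with the bounds $3^n/n^{14}$, $2^n/n^{14}$ and $2^n/n^{14}$.*

**Proof.** The three items use $(\beta,o)=(3,0)$, $(2,0)$ and $(2,1)$.

*Linearly many actions.* Take registers $0,\dots,N-1$. The action $\mathsf{start}$ tests all of them against 0 and writes $\beta-1$ to all of them. For $0\le i<N$ and $1\le x<\beta$, the action $\mathsf{dec}_{i,x}$ does the following:

- it tests each register $j<i$ against 0 and writes $\beta-1$ to it;
- it tests register $i$ against $x$ and writes $x-1$ to it;
- it moves each register $j>i$ to itself.

Let $V=\sum_j\kappa(j)\beta^j$. When $\mathsf{dec}_{i,x}$ is enabled, the registers $0,\dots,i$ contribute at most $x\beta^i$ to $V$. Afterwards they contribute exactly $x\beta^i-1$. So $V$ decreases by at most 1. The action $\mathsf{start}$ requires $V=0$ and sets $V=\beta^N-1$. This proves (B) with $T=\beta^N$, and the ordinary countdown proves (A). The MDP has $N+5$ states if $o=0$ and $N+3$ states if $o=1$, so Proposition 4 gives the stated bounds.

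*Two actions.* We need a machine whose MDP has a bounded number of actions and of active states. We circulate the digits through a queue of length $N$. A clock with $O(\log N)$ registers signals the end of each revolution. Let $N=BK$, where $B\ge1$ and $1\le K\le2^B$.

The clock has a *mode* $(b,g)\in\{0,1\}^2$, made of a borrow and a reload flag. It also has a queue of $B$ *symbols* $(z,\hat z,e)\in\{0,1\}^3$, each made of a current digit, a stored digit and an end marker. In one step it removes the first symbol and proceeds as follows:

- It sets $\bar z=\hat z$ if $g=1$, and $\bar z=z$ otherwise.
- It sets $b'=1$ if $\bar z<b$, and $b'=0$ otherwise.
- It appends the symbol $((\bar z-b)\bmod2,\ \hat z,\ e)$.
- It enters mode $(b',g)$ if $e=0$, and mode $(1,b')$ if $e=1$.

The step is a *tick* if $e=b'=1$. Initially the mode is $(1,1)$, all $z$ are 0, the digits $\hat z$ spell $K-1$ with the least significant first, and only the last symbol has $e=1$.

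Each pass of $B$ steps subtracts 1 from the number spelled by the digits $\bar z$. Successive passes therefore read $K-1,K-2,\dots,0$. The last of these passes ends with a tick and restores the mode $(1,1)$. So the ticks occur exactly at steps $N,2N,\dots$.

A *line* is a sequence of registers. Every action tests its first register, the *head*, and moves each other register to the preceding one. The machine has 17 lines:

- a *counter line* of length $N$;
- a line of length $B$ for each of the 8 symbols;
- a line of length 1, called a *control register*, for each of the 8 pairs $(\theta,\varepsilon)$, where $\theta$ is a mode and $\varepsilon\in\{0,1\}$ is the borrow of the counter.

The action $\mathsf{idle}$ tests the control registers against 0 and the other heads against $\beta-1$. The action $\mathsf{start}$ makes the same tests. It writes $\beta-1$ to the whole counter line and 1 to the control register $((1,1),1)$. For each $j\le B$, it also writes 1 to the $j$th register of the line of the $j$th symbol of the initial queue.

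There is also an action $\mathsf{step}(\theta,\varepsilon,y,x)$ for each pair $(\theta,\varepsilon)$, symbol $y$ and digit $0\le x<\beta$. It tests the head of the counter line against $x$. It tests the control register $(\theta,\varepsilon)$ and the head of line $y$ against 1, and all other heads against 0.

To define what it writes, let the clock in mode $\theta$, on reading $y$, append $y'$ and enter mode $\theta'$. Let $\varepsilon'=1$ if $x<\varepsilon$, and $\varepsilon'=0$ otherwise. The action writes $(x-\varepsilon)\bmod\beta$ to the last register of the counter line, and 1 to the last register of line $y'$. In addition:

- if the clock step is not a tick, it writes 1 to the control register $(\theta',\varepsilon')$;
- if it is a tick and $\varepsilon'=0$, it writes 1 to the control register $(\theta',1)$;
- if it is a tick and $\varepsilon'=1$, it sets no control register, and we say that it *halts*.

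We verify (B). Consider a run after an occurrence of $\mathsf{start}$, up to the first halting action. By induction, the control register of the current pair $(\theta,\varepsilon)$ is nonzero, and so is the $j$th register of the line of the $j$th queue symbol, for each $j$. Hence the only enabled actions are $\mathsf{step}(\theta,\varepsilon,y,x)$ with the correct $\theta,\varepsilon,y$. Only $x$ can be chosen, and it must be at least the head of the counter line.

Group these steps into revolutions of $N$ steps, each ending with a tick. Let $V$ be the number held by the counter line when a revolution begins, with the head least significant. The digits $x$ chosen in the revolution spell a number $V'\ge V$. The revolution halts if and only if $V'=0$. Otherwise it leaves $V'-1\ge V-1$ in the counter line. Initially $V\ge\beta^N-1$, so at least $\beta^N$ revolutions precede the next $\mathsf{start}$. Thus (B) holds with $T=N\beta^N$.

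For (A), play $\mathsf{start}$ from the zero configuration and always choose $x$ equal to the head of the counter line. After the halting action, play $\mathsf{idle}$ $N$ times to empty all lines.

The MDP of this machine has at most 194 actions. Only $h,\lambda,f$ and the 17 heads can be active. So $\mathsf{bin}(M)$ has $N+8B+O(1)$ states. Take $B=\lceil\log_2n\rceil$, and take the largest $K$ that gives at most $n$ states. Then $N\ge n-9B-O(1)$. Since $\beta^{9B}=O(n^{14.3})$, we have $N\beta^N\ge\beta^n/n^{14}$ for large $n$. Propositions 3 and 4 complete the proof. ∎

The first bound has a direct meaning for the blind subset construction of [4], whose cells are the nonempty sets of states. Consider an accessible cycle $s_0\sigma_0s_1\cdots s_d$ of it. A *recurrent cyclic set* is a sequence of nonempty sets $g_i\subseteq s_i$ with $g_{i+1}=Post(g_i,\sigma_i)$ and $g_d=g_0$. Call the cycle *good* if it has exactly one minimal recurrent cyclic set, and some $g_i$ in that set is a singleton.

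Following a good cycle forever is weakly synchronizing. This is the sufficiency part of [4, Theorem 4], which [6] does not affect. The word $v$ of Proposition 4 labels a good cycle, because every recurrent cyclic set of that cycle has $h\in g_0$.

**Corollary 1.** *For every $n\ge6$ there is an $n$-state MDP whose blind subset construction has a good cycle, and in which every good cycle visits some cell at least $(3/2)^n/243$ times.*

## 4 Cubic Bounds for Strongly Resetting Words

It remains to match item 4 of Theorem 1. The difficulty is that repetition can make a short word do the work of a long one.

**Example.** In an MDP with no probabilistic transition, $v$ is resetting if and only if some power of $v$ is a reset word. The shortest reset word of Černý's $n$-state automaton has length $(n-1)^2$, but the automaton has a resetting word of length $n$ [3, Proposition 7].

In our construction, the repeated word must act on a constant fraction of the states as a permutation of order at most two. Repetition then saves only a factor of two.

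**Theorem 3.** *For every $n\ge80$ there is a strongly connected MDP with at most $n$ states, two actions and one probabilistic transition, which has a strongly resetting word, and in which every such word has length $\Omega(n^3)$.*

**Proof.** *Construction.* Let $d\ge2$ and $m=2^d$. We first build an MDP $M$ with four actions $a_0,a_1,\tau,c$. Its states form three sets.

- The set $R$ contains the nonzero vectors of $\{0,1\}^d$ and states $z_0,\dots,z_{m-1}$. We identify $z_0$ with the zero vector. The *position* of a vector is the vector itself, and every $z_j$ has position 0.
- The set $W$ contains states $y_0,\dots,y_{m-1}$.
- The set $C$ consists of two cycles that share one state $h$. Starting from $h$, one cycle has $d$ edges, each labelled by both $a_0$ and $a_1$. The other cycle is labelled $\tau^mc$.

There are $4m+d-1$ states in total. The chain of states $z_j$ serves as a delay, in the spirit of the tails in [8]. The transitions are as follows.

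- In $C$, an action follows the cycles if it can, and leads to $y_0$ otherwise.
- The action $a_i$ sends a state of $R$ with position $(x_1,\dots,x_d)$ to $(x_2,\dots,x_d,x_1\oplus i)$. It sends all of $W$ to $y_0$.
- The action $\tau$ fixes every state of $R\cup W$.
- The action $c$ fixes the nonzero vectors. It sends $z_j$ to $z_{j+1}$ and $y_j$ to $y_{j+1}$ for $j<m-1$, and it sends $y_{m-1}$ to $z_0$.
- From $z_{m-1}$, the action $c$ leads to $y_0$ or $h$, each with probability $1/2$. We call this transition the *coin*.

A *block* is a word $a_{i_1}\cdots a_{i_d}$. It adds the vector $(i_1,\dots,i_d)$ to every position. A word is *legal* if it is a concatenation of blocks and copies of $\tau^mc$.

*Existence.* Every nonempty legal word is a strong loop at $(L,h)$. We check that every state reaches $h$ by a legal word.

- From $R$, a suitable block leads to $z_0$, and then $(\tau^mc)^m$ leads to $h$ with probability $1/2$.
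- From $W$, a block followed by $(\tau^mc)^m$ leads to $z_0$.
- From a state other than $h$ on one cycle of $C$, a word labelling the other cycle leads into $W$.

So $(L,h)$ is a strong witness, and Proposition 2(a) gives a strongly resetting word. Every state is also reachable from $h$, so $M$ is strongly connected.

*Lower bound.* Let $\mu_0$ be uniform. After any finite word, the support contains all nonzero vectors and a pair $\{z_j,y_j\}$ for some $j$. Indeed, $a_i$ permutes the positions and sets $j$ to 0, the action $\tau$ keeps $j$, and $c$ increments $j$ modulo $m$. In particular the distribution is never Dirac.

Let $w=uv^\omega$ be strongly synchronizing. By Proposition 1, there is a periodic sequence of states $(q_t)_{t\ge|u|}$ with $X_t(q_t)\to1$ and $Post(q_t,w_t)=\{q_{t+1}\}$. This sequence never uses the coin. By a *path* we mean a path of $M$ labelled by a prefix of $w$. Every path has positive probability, so

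$$\text{every path can be extended to meet the sequence }(q_t).\tag{2}$$

The word $v$ contains $c$. Otherwise no mass leaves $R$ or $W$ after time $|u|$, and both sets have positive mass.

A *burst* is an occurrence in $w$ of a factor from $c(\tau^*c)^{m-1}$. Call a time $t$ *late* if at least $m$ letters $c$ precede it, and every burst that ends at or after $t$ begins after time $|u|$. All large times are late. We use two facts.

- (F1) A path that has position 0 when a burst begins uses the coin during the burst. A path that is in $W$ when a burst begins leaves $W$ during the burst.
- (F2) If a path uses the coin, or enters $R$ from outside, at a late step, then that step ends a burst.

Fact (F1) is immediate. In (F2), the path reads $c$ in $z_{m-1}$ or in $y_{m-1}$. For $j\ge1$, the only edges into $z_j$ are its $\tau$-loop and the $c$-edge from $z_{j-1}$, and the same holds for $y_j$. Following the path backwards gives the burst.

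Apart from the coin, the only edges between the three sets go from $C$ to $W$ and from $W$ to $R$. So the periodic sequence $(q_t)$ lies in one of the sets. We show that this set is $C$.

Suppose that $(q_t)$ lies in $W$. By (F1), no burst begins after time $|u|$. By (F2), a path that is in $R$ at a late time stays in $R$ forever. Such paths exist, which contradicts (2).

Suppose that $(q_t)$ lies in $R$. Take a path that is in $W$ at a late time, and extend it to meet $(q_t)$. Let $s$ be the step at which it last enters $R$, so that it is in $z_0$ at time $s+1$. Inside $R$, every action permutes the positions. Since the path later meets $(q_t)$, the state $q_{s+1}$ also has position 0. By (F2), step $s$ ends a burst. Positions do not change during a burst, so $(q_t)$ has position 0 when this burst begins. By (F1) it uses the coin, a contradiction.

Hence $(q_t)$ lies in $C$, and it is in $h$ after every $c$. A cyclic shift $v'$ of $v$ that ends with $c$ is therefore legal. Let $b\in\{0,1\}^d$ be the sum of its blocks. Fix a late time $t$ at which a copy of $v'$ begins. For each step $s\ge t$ outside the blocks, let $\pi_s$ be the sum of the blocks read between $t$ and $s$. Then
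$$\pi_{s+|v|}=\pi_s\oplus b.\tag{3}$$

Let $x$ be a nonzero vector. Some path is in $x$ at time $t$, and by (2) an extension of it leaves $R$. It first does so by using the coin at some step $s$, where its position $x\oplus\pi_s$ is 0. By (F2), this step ends a burst. So $\pi_s$ takes all $m-1$ nonzero values on the steps $s\ge t$ that end a burst. In particular, $v'$ contains a block.

Read $v'$ as a cyclic word. Its blocks cut it into *gaps* from $(\tau^mc)^*$. A burst lies within a gap of length at least $m(m+1)$, and there are at most $|v|/(m(m+1))$ such gaps. The vector $\pi_s$ is constant on each occurrence of a gap. By (3), it takes at most two values over all occurrences of the same gap. Therefore
$$m-1\le\frac{2|v|}{m(m+1)},\qquad\text{that is,}\qquad|v|\ge\frac{m^3-m}{2}.$$

*Two actions.* The MDP $\mathsf{bin}(M)$ is strongly connected and has one probabilistic transition. It has at most $4(4m+d-1)\le20m$ states. By Proposition 3 it has a strongly resetting word, and every such word has length at least $(m^3-m)/2$. Take the largest power of two $m$ with $20m\le n$. Then $m>n/40$. ∎

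Theorems 1 to 3 and Proposition 2 together give the following result.

**Theorem 4.** *The following worst-case bounds hold for MDPs with at most $n$ states, both with two actions and with arbitrarily many.*

1. *Among the MDPs that have a finite-memory blind synchronizing strategy, the least memory is $2^n$ in the strong mode and $3^n$ in the weak mode, up to polynomial factors. This holds for pure and for randomized strategies.*
2. *Among the MDPs that have a resetting word, the least length is $\Theta(n^3)$ in the strong mode and, up to polynomial factors, $2^n$ in the weak mode.*

We have not determined the polynomial factors in the exponential bounds or the constant in the cubic one. In particular, we do not know whether two actions suffice to force memory $\Omega(3^n)$.
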